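\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\sgn{\mathrm{sgn}}
\newcommand{\Indicator}[1]{\mathbf{1}\left(#1\right)}

\title{Optimal error and minimal budget for rare-event estimation with a sequential simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A probability $p = \P(Y \in A)$ is to be estimated with $n$ calls to a simulator which generates paths of length $d$ one step at a time and can be restarted from any prefix. For every such problem and every $n \geq d$, with no moment or mixing assumption, we determine the smallest mean relative error among all algorithms that remain unbiased when the simulator is perturbed. Up to universal constants and an additive term $d/n$, it equals $\E[1 \wedge \sum_t \varepsilon_n(Y_A^t)]$, where $Y_A^t$ is the $t$-th prefix of a path conditioned on $A$ and $\varepsilon_n(x)$ is the error of an $n$-sample Monte Carlo estimate of the single step that follows $x$. This error is attained by a splitting scheme tuned with the exact importance function. For $n \gg d$, a consistent splitting scheme therefore exists if and only if $\sum_t \varepsilon_n(Y_A^t) \Rightarrow 0$. For $n \gg d^2$, the same condition decides whether some algorithm, biased or not, is consistent for all simulators within a factor $2$ of the given one. For the diagonal Gaussian half-space, the critical budget has a phase transition which variance criteria miss. We also find the speed of importance sampling with the optimal Gaussian density on rare half-spaces, which settles a conjecture of Beh, Flayac, Morio and Simatos.
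\end{abstract}

\section{Introduction}

\subsection{Sequential schemes for rare-event estimation}

Let $Y$ be a random vector with $d$ coordinates and density $f$, let $p = \P(Y \in A) > 0$, and let $\xi_A$ be the indicator function of $A$. If $f \xi_A$ is absolutely continuous with respect to an auxiliary density $g$, possibly $g = f$, then
\[ p = \E[F(X)] \ \text{ with } \ X \sim g \ \text{ and } \ F = f \xi_A / g. \]
Importance sampling estimates $p$ by the mean $\hat p$ of $n$ independent copies of $F(X)$. Sharpening the results of Chatterjee and Diaconis~\cite{CD}, Beh, Flayac, Morio and Simatos~\cite{BFMS} found the sample size that it needs when all parameters vary with $n$:
\begin{equation} \label{eq:BFMS}
	\hat p / p \Rightarrow 1 \ \text{ if and only if } \ \ell_A(Y_A) / n \Rightarrow 0,
\end{equation}
where $\ell_A = F/p$ and $Y_A$ is distributed as $Y$ conditioned on $A$.

When $X$ is generated one coordinate at a time, independent copies are only one way to spend a budget. One can also duplicate promising partial paths and drop the others. This idea goes back to~\cite{KH} and underlies multilevel splitting~\cite{DD, GHSZ}, its adaptive version~\cite{BGGLR, CDGR}, sequential Monte Carlo~\cite{DM} and weighted ensemble~\cite{HK}. In this paper we look for the counterpart of~\eqref{eq:BFMS} for all these methods at once: given $f$, $g$ and $A$, how many simulation steps are needed for \emph{some} method to be consistent, and how small can its error be?

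Existing answers are mostly based on the variance. They include the large deviations analysis of splitting~\cite{DD, GHSZ} and bounds on the asymptotic variance of adaptive splitting~\cite{CDGR}. Non-asymptotic guarantees for sequential Monte Carlo are available under boundedness and $\chi^2$ assumptions, see for instance~\cite{G+}. The result closest to ours is due to Webber, Aristoff and Simpson~\cite{WAS}. They bound from below the long-time variance of all weighted ensemble schemes for a fixed ergodic chain, and they approach this bound, as the number of particles grows, by allocating particles in proportion to a local standard deviation. Without variance assumptions, the sharp results that we know of concern independent samples: besides~\cite{BFMS, CD}, see Klass~\cite{Klass} for the mean absolute error, Block and Shetty~\cite{BS} for normalizing constants, and Dang, Lee, Song and Valiant~\cite{DLSV} for lower bounds around a given distribution.

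Our main result, Theorem~\ref{thm:error}, gives the optimal error of unbiased sequential algorithms, up to universal constants and a term $d/n$, for every problem and every budget $n \geq d$. Theorem~\ref{thm:NSC} deduces a necessary and sufficient condition for consistency. One consequence is easy to state. Write $\ell_A(Y_A)$ as the product of its $d$ one-step likelihood ratios. By~\eqref{eq:BFMS}, importance sampling needs $n$ to exceed their product, whereas the best sequential method needs $n$ to exceed their maximum, up to a factor at most $d^2$ (Corollary~\ref{cor:max}). Section~\ref{sec:Gaussian} treats Gaussian half-spaces.

\subsection{Algorithms and triangular setting} \label{sub:setting}

Coordinates take values in a standard Borel space $E$ with a $\sigma$-finite reference measure, so a coordinate may stand for a block of variables or a piece of trajectory. A \emph{prefix} is an element $x$ of $E^t$ with $0 \leq t < d$. We fix a measurable version $g(\cdot \mid x)$ of the conditional density of the next coordinate. A \emph{call} to the simulator at $x$ returns a fresh sample from $g(\cdot \mid x)$.

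An \emph{algorithm} chooses at each stage, as a measurable function of a random seed and of the previous answers, either to make a call at some prefix or to stop and return a real number $\hat p$. We denote by $T$ its number of calls, which is the only cost that we count. An algorithm may depend on $(f,g,A)$ in any way, so we must exclude the one that just returns $p$. Call \emph{neighbor} of $g$ any simulator $g'(z \mid x) = q(x,z) g(z \mid x)$ such that $q$ and
\begin{equation} \label{eq:Q}
	Q(y) = \prod_{t=0}^{d-1} q\big((y_1, \ldots, y_t), y_{t+1}\big), \quad y \in E^d,
\end{equation}
take values in $[1/2, 2]$. Thus the path density $g' = Qg$ is within a factor $2$ of $g$. We use $\P'$ and $\E'$ when the simulator is $g'$, and we set $p' = \E'[F(X)]$, with $F$ unchanged. An algorithm is \emph{unbiased} if $\E'[\hat p] = p'$ for every neighbor $g'$.

A \emph{splitting scheme} starts from one particle, with the empty prefix and weight $1$. At each generation $t = 0, \ldots, d-1$, it first resamples: every particle $(x,w)$ is replaced by a finite number, possibly zero, of weighted copies whose total weight has conditional mean $w$. These decisions may depend on the whole past and on each other, and particles from which $F$ vanishes almost surely may be discarded. Then every particle makes a call and appends the answer to its prefix. The output is $\hat p = \sum w F(x)$, summed over the final particles.

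Splitting schemes are nonnegative and unbiased. They include importance sampling, with or without resampling, fixed splitting and fixed-effort splitting. The adaptive algorithms of~\cite{BGGLR} are also nonnegative and unbiased, with a random number of calls.

As in~\cite{BFMS}, limits are taken along a sequence of problems in which $d$, $E$, $f$, $g$, $A$, $n$ and the algorithm may all vary, and $\hat p$ is called consistent if $\hat p / p \Rightarrow 1$.

\subsection{Notation}

We write $\Rightarrow$ for convergence in distribution, $u \ll v$ for $u/v \to 0$, and $y^t = (y_1, \ldots, y_t)$. The prefix $x$ followed by $z$ is denoted by $xz$, and $\E_x$ and $\P_x$ refer to $Z \sim g(\cdot \mid x)$. The \emph{importance function} $h$ is defined by $h = F$ on $E^d$ and $h(x) = \E_x[h(xZ)]$, so that $h(\emptyset) = p$. When $g = f$, it is the conditional probability of $A$ given the prefix. Let
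\[ R(x,z) = \frac{h(xz)}{h(x)} \ \text{ and } \ \Delta(x,z) = R(x,z) - 1, \]
with $R = 1$ if $h(x) \in \{0, \infty\}$. We omit the arguments $(x,Z)$ under $\E_x$, so that $\E_x[R] = 1$. The path $Y_A$ has transition densities $R(x,z) g(z \mid x)$, and
\[ \ell_A(Y_A) = R_1 \cdots R_d \ \text{ with } \ R_t = h(Y_A^t) / h(Y_A^{t-1}). \]
Finally, $\varphi$ and $\bar \Phi$ are the standard Gaussian density and tail function.

\section{The optimal error, and a condition for consistency}

\subsection{Main results, and relation with the variance-based approach}

For a prefix $x$, consider the relative error made by estimating $h(x)$ from $n$ samples of the next step only, the rest of the path being integrated exactly:
\[ \varepsilon_n(x) = \E \left \lvert \frac{1}{n} \sum_{i=1}^n R(x, Z_i) - 1 \right \rvert, \quad Z_i \sim g(\cdot \mid x) \ \text{i.i.d.} \]
We add these errors along the conditioned path, and set
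\[ \Theta_n = \E \left[ 1 \wedge \sum_{t=0}^{d-1} \varepsilon_n(Y_A^t) \right]. \]

\begin{theorem} \label{thm:error}
	There exist universal constants $c, C > 0$ such that the following holds for all $d$, $f$, $g$, $A$ and $n \geq d$.
	\begin{enumerate}
		\item[(a)] Every unbiased algorithm with $T \leq n$ satisfies $\E \lvert \hat p / p - 1 \rvert \geq c \, \Theta_n - d/n$.
		\item[(b)] Some splitting scheme with $T \leq n$ satisfies $\E \lvert \hat p / p - 1 \rvert \leq C (\Theta_n + d/n)$.
	\end{enumerate}
\end{theorem}

The term $d/n$ is the inverse of the number of complete paths that the budget can pay for. When it vanishes, we obtain the following criterion.

\begin{theorem} \label{thm:NSC}
	Assume that $n \gg d$. Then the following are equivalent:
	\begin{enumerate}
		\item[(i)] $\sum_{t=0}^{d-1} \varepsilon_n(Y_A^t) \Rightarrow 0$;
		\item[(ii)] there is a consistent splitting scheme with $T \leq n$;
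		\item[(iii)] there is a consistent, nonnegative, unbiased algorithm with $\P(T \leq n) \to 1$.
	\end{enumerate}
	They are implied by the next condition, and they are equivalent to it if $n \gg d^2$:
	\begin{enumerate}
		\item[(iv)] there is an algorithm, possibly biased, with $T \leq n$ and such that $\hat p / p' \Rightarrow 1$ under $\P'$ for every sequence of neighbors $g'$.
	\end{enumerate}
\end{theorem}

We say that the budget $n$ is \emph{feasible} if $n \gg d$ and (i) holds. The scheme of Theorem~\ref{thm:error}(b) is tuned with $h$, so it is a benchmark, like the zero-variance density. Condition (iv) shows that, for $n \gg d^2$, the threshold depends neither on this exact tuning nor on unbiasedness: it is the cost of finding $p'$ within a factor $1 + o(1)$ when the simulator is known within a factor $2$.

With $\sigma(x)^2 = \E_x[\Delta^2]$, we have $\varepsilon_n \leq \sigma / \sqrt n$ and so
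\begin{equation} \label{eq:variance}
	\Theta_n \leq \frac{1}{\sqrt n} \, \E \sum_{t=0}^{d-1} \sigma(Y_A^t).
\end{equation}
The right-hand side is the finite-horizon analogue of the optimal standard deviation of~\cite{WAS}. We will see in Section~\ref{sub:diagonal} that it can overestimate the critical budget by a power of $d$, even for a Gaussian half-space.

\subsection{The error of one step}

For a real number $m > 0$, let
\[ \kappa_m(x) = \sup \left\{ \E_x[\Delta \phi(Z)] : \ \lvert \phi \rvert \leq 1, \ \E_x[\phi(Z)^2] \leq 1/m \right\}. \]
Let $b = \inf \{ b' > 0 : \E_x[1 \wedge (\Delta/b')^2] \leq 1/m \}$, which is finite, and $\phi_m = \sgn(\Delta) (1 \wedge \lvert \Delta \rvert / b)$, with $\phi_m = \sgn(\Delta)$ if $b = 0$. We call the step from $x$ to $xz$ \emph{large} (for $m$) if $\lvert \Delta(x,z) \rvert > b$, and \emph{small} otherwise. The next lemma is a variant of the estimates of Klass~\cite{Klass}.

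\begin{lemma} \label{lemma:step}
	We have $\kappa_m(x) = \E_x[\Delta \phi_m]$, $\E_x[\phi_m^2] \leq 1/m$ and
	\begin{equation} \label{eq:step}
		\P_x(\text{large}) \leq \frac{1}{m}, \quad \E_x[\lvert \Delta \rvert ; \text{large}] \leq \kappa_m(x), \quad \E_x[\Delta^2 ; \text{small}] \leq m \kappa_m(x)^2.
	\end{equation}
	Moreover, $\kappa_{m/a} \leq \sqrt a \, \kappa_m$ for $a \geq 1$, and $\kappa_n / 5 \leq \varepsilon_n \leq 3 \kappa_n$ for integers $n \geq 1$.
\end{lemma}

\begin{proof}
	By continuity and monotone convergence, $\E_x[\phi_m^2] \leq 1/m$, with equality if $b > 0$. Since $\phi_m$ maximizes $\Delta s - b s^2/2$ over $s \in [-1,1]$, it attains the supremum defining $\kappa_m$. As $\Delta \phi_m \geq b \phi_m^2$, we get $b \leq m \kappa_m$. Now~\eqref{eq:step} follows because $\lvert \phi_m \rvert = 1$ on large steps and $\Delta^2 = b \Delta \phi_m$ on small steps. If $\phi$ is admissible for $m/a$, then $\phi / \sqrt a$ is admissible for $m$, so $\kappa_{m/a} \leq \sqrt a \, \kappa_m$.

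	Splitting $\Delta$ into its small and large parts, centering both and using~\eqref{eq:step} gives $\varepsilon_n \leq \kappa_n + 2 \kappa_n$. Conversely, let $(\Delta_i, \phi_{n,i})$ be independent copies of $(\Delta, \phi_n)$. Symmetrization and Khintchine's inequality give $\E \lvert \sum_i \Delta_i \rvert \geq (2 \sqrt 3)^{-1} \E [(\sum_i \Delta_i^2)^{1/2}]$. By the Cauchy--Schwarz inequality and $\Delta_i \phi_{n,i} \geq 0$,
	\[ \Big( \sum_i \Delta_i^2 \Big)^{1/2} \geq \sum_i \Delta_i \phi_{n,i} \Big( 1 + \sum_{j \neq i} \phi_{n,j}^2 \Big)^{-1/2}. \]
	By independence and Jensen's inequality, the right-hand side has mean at least $n \kappa_n / \sqrt 2$. Since $2 \sqrt 6 < 5$, the result follows.
\end{proof}

From now on we work with $\bar \kappa_m = \kappa_m + 1/m$ and with
\[ K_m(x) = \sum_{j=0}^{t \wedge (d-1)} \bar \kappa_m(x^j) \ \text{ for } x \in E^t, \qquad \theta_m = \E[1 \wedge K_m(Y_A)]. \]
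Lemma~\ref{lemma:step} gives
\begin{equation} \label{eq:theta}
	\Theta_n / 3 \leq \theta_n \leq 5 \Theta_n + d/n \ \text{ and } \ \E_x[R ; \text{large}] \leq \bar \kappa_m(x).
\end{equation}
We will often use that, for every path $y$,
\begin{equation} \label{eq:trunc}
	\sum_{t=0}^{d-1} \bar \kappa_m(y^t) \Indicator{K_m(y^t) \leq 1} \leq 1 \wedge K_m(y).
\end{equation}
For instance, let $G$ be the set of paths with $K_n \leq 1$ whose steps are all small for $n$. Then~\eqref{eq:theta} and~\eqref{eq:trunc} give
\begin{equation} \label{eq:good}
	\P(Y_A \notin G) \leq \P(K_n(Y_A) > 1) + \theta_n \leq 2 \theta_n.
\end{equation}

\subsection{Lower bound through a complex perturbation of the simulator}

The classical way to bound the error of an unbiased estimator is to correlate it with a likelihood ratio~\cite{Barankin, CR}. For the mean absolute error, this likelihood ratio must be bounded, which a product of $n$ real factors $1 \pm n^{-1/2}$ is not. We therefore tilt the simulator with an imaginary parameter. Bounded complex products of this kind appear, for other purposes, in~\cite{McLeish, SZ}.

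Let $\eta = 1/100$, let $\omega$ be a complex number with $\lvert \omega \rvert = \eta$, and let $\bar \phi(x,z) = \phi_n(x,z) - \E_x[\phi_n]$. Define recursively $Q(\emptyset) = 1$ and $Q(xz) = Q(x) q(x,z)$, where
\[ q(x,z) = \frac{e^{\omega \bar \phi(x,z)}}{\E_x[e^{\omega \bar \phi}]} \ \text{ if } \ \lvert Q(x) - 1 \rvert \leq \frac{1}{4}, \qquad q(x,z) = 1 \ \text{ otherwise.} \]
Thus $\E_x[q] = 1$, and $Q$ is given by~\eqref{eq:Q} on $E^d$.

\begin{lemma} \label{lemma:tilt}
	We have $\lvert q - 1 \rvert \leq 1/20$, $\lvert Q - 1 \rvert \leq 1/2$, $\E_x \lvert q - 1 \rvert^2 \leq 1/n$ and
	\begin{equation} \label{eq:shift}
		\mathrm{Re} \left( \frac{\E[Q(Y_A)] - 1}{\omega} \right) \geq \frac{\theta_n}{4} - \frac{d}{n}.
	\end{equation}
	If $\omega = i \eta$, then moreover $\lvert q \rvert \leq 1 + 2 \eta^2 / n$.
\end{lemma}

\begin{proof}
	Fix $x$ with $\lvert Q(x) - 1 \rvert \leq 1/4$, and write $\kappa = \kappa_n(x)$ and $\bar \kappa = \bar \kappa_n(x)$. We have $\lvert \bar \phi \rvert \leq 2$, $\E_x[\bar \phi] = 0$, $\E_x[\bar \phi^2] \leq 1/n$ and, since $\Delta \phi_n^2 \leq \Delta \phi_n$,
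	\[ \E_x[R \bar \phi] = \kappa, \qquad \E_x[R \bar \phi^2] \leq 2 \E_x[(1 + \Delta) \phi_n^2] + 2/n \leq 4 \bar \kappa. \]
	From $\lvert e^s - 1 - s \rvert \leq \lvert s \rvert^2$ for $\lvert s \rvert \leq 1$, we get $\lvert 1 / \E_x[e^{\omega \bar \phi}] - 1 \rvert \leq 2 \eta^2 / n$. This proves the last claim, and it gives
	\[ \lvert q - 1 - \omega \bar \phi \rvert \leq \eta^2 (\bar \phi^2 + 4/n), \qquad \lvert q - 1 \rvert \leq \eta (2 \lvert \bar \phi \rvert + 1/n) \leq 5 \eta. \]
	The first three claims follow, since $Q$ is frozen once $\lvert Q - 1 \rvert > 1/4$. We also get
	\begin{equation} \label{eq:moments}
		\big \lvert \E_x[R(q-1)] - \omega \kappa \big \rvert \leq 8 \eta^2 \bar \kappa, \qquad \E_x[R \lvert q - 1 \rvert^2] \leq 34 \eta^2 \bar \kappa.
	\end{equation}

	Let $\tau$ be the first $t$ with $\lvert Q(Y_A^t) - 1 \rvert > 1/4$, or $d$ if there is none, and let $S = \E \sum_{t < \tau} \bar \kappa_n(Y_A^t)$. The Doob decomposition reads
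	\[ Q(Y_A) - 1 = \sum_{t < \tau} I(Y_A^t) + W, \qquad I(x) = Q(x) \E_x[R(q-1)], \]
	where $W$ is the terminal value of a martingale started at $0$. By~\eqref{eq:moments}, $\E \lvert W \rvert^2 \leq (5/4)^2 \, 34 \eta^2 S \leq 54 \eta^2 S$ and
	\[ \lvert I(x) - \omega \kappa \rvert \leq \eta \kappa / 4 + 10 \eta^2 \bar \kappa \leq \eta \bar \kappa / 2. \]
	Hence $\mathrm{Re}(I(x)/\omega) \geq \bar \kappa / 2 - 1/n$, and the left-hand side of~\eqref{eq:shift} is at least $S/2 - d/n$.

	It remains to compare $S$ with $\theta_n$. If $\tau < d$, one of the two terms of the Doob decomposition has modulus larger than $1/8$. As $\lvert I(x) \rvert \leq 3 \eta \bar \kappa / 2$, Markov's inequality gives $\P(\tau < d) \leq (12 \eta + 64 \times 54 \eta^2) S \leq S$. Therefore $\theta_n \leq S + \P(\tau < d) \leq 2S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(a)]
	We may assume that $\hat p$ is integrable. Let $(x_k, Z_k)$, $k \leq T \leq n$, be the calls and their answers. Take $\omega = i \eta$ and write $q = 1 + q_1 + i q_2$, where $q_1$ and $q_2$ are real, bounded and centered under every $\E_x$. For $s = (s_1, s_2)$ close enough to $0$ in $\R^2$, the function $q^s = 1 + s_1 q_1 + s_2 q_2$ defines a neighbor of $g$. Denote by $Q^s$ the corresponding product~\eqref{eq:Q}. Under this neighbor, the run of the algorithm has likelihood ratio $L^s = \prod_{k \leq T} q^s(x_k, Z_k)$, and so unbiasedness gives
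	\[ \E[\hat p L^s] = p \, \E[Q^s(Y_A)] \ \text{ and } \ \E[L^s] = 1. \]
	These are identities between polynomials in $s$, so they also hold at $s = (1,i)$. At this point $q^s = q$ and $\lvert L^s \rvert \leq (1 + 2\eta^2/n)^n \leq 2$. By~\eqref{eq:shift},
	\begin{equation} \label{eq:lower}
		2 \, \E \left \lvert \frac{\hat p}{p} - 1 \right \rvert \geq \left \lvert \E \left[ \Big( \frac{\hat p}{p} - 1 \Big) L^{(1,i)} \right] \right \rvert = \big \lvert \E[Q(Y_A)] - 1 \big \rvert \geq \eta \left( \frac{\theta_n}{4} - \frac{d}{n} \right).
	\end{equation}
	We conclude with~\eqref{eq:theta}.
\end{proof}

\subsection{A splitting scheme that matches the lower bound}

We describe a particle $(x,w)$ by its prefix and its \emph{value} $a = w h(x) / p$, and we discard particles with value $0$. Resampling preserves values in conditional mean, a call turns $(x,a)$ into $(xZ, aR(x,Z))$, and $\hat p / p$ is the total value of the final population. Let $M(\Pi)$ be the total value of a finite population $\Pi$. If a scheme is started from $\Pi$ at generation $s$, induction on $t \geq s$ gives the many-to-one formula
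\begin{equation} \label{eq:many}
	\E \sum_{(x,a) \text{ in generation } t} a H(x) = \sum_{(x,a) \in \Pi} a \, \E[H(Y_A^t) \mid Y_A^s = x], \qquad H \geq 0,
\end{equation}
both before and after resampling. It holds with $\leq$ for any subpopulation.

We need two resampling rules. To \emph{merge} a population $\Pi$ is to keep one particle, chosen with probability proportional to its value, and to give it the value $M(\Pi)$. The second rule is an instance of the cube method of Deville and Till\'e~\cite{DT}.

\begin{lemma} \label{lemma:cube}
	Given a finite population, a positive function $\rho$ and a real function $\psi$, there is a resampling which leaves $\sum a$ and $\sum a \psi(x)$ unchanged and produces at most $\sum a \rho(x) + 3$ particles, each with value at most $1/\rho(x)$.
\end{lemma}

\begin{proof}
	Let $\nu_j = a_j \rho(x_j)$, and consider the three linear forms $\sum \nu_j$, $\sum \nu_j / \rho(x_j)$ and $\sum \nu_j \psi(x_j) / \rho(x_j)$. As long as four coordinates of $\nu$ are not integers, pick a vector $e \neq 0$ supported on them on which the three forms vanish. Let $s_\pm > 0$ be the smallest numbers such that $\nu \pm s_\pm e$ has one more integer coordinate, and move to $\nu \pm s_\pm e$ with probability $s_\mp / (s_+ + s_-)$. This preserves the mean of $\nu$, its nonnegativity and the three forms, and it ends with at most three non-integer coordinates. Then replace particle $j$ by $\lceil \nu_j \rceil$ copies which share equally the value $\nu_j / \rho(x_j)$.
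\end{proof}

We will allocate particles in proportion to $a \bar \kappa_m(x)$, which is the rule of~\cite{WAS} with $\bar \kappa_m$ in place of the standard deviation. The resulting cost is random, whereas the budget is fixed. To deal with this we also control the remaining difficulty of the population, measured by
\[ U_m(\Pi) = \sum_{(x,a) \in \Pi} a \psi_m(x) \ \text{ with } \ \psi_m(x) = \E[1 \wedge K_m(Y_A) \mid Y_A^t = x], \ x \in E^t, \]
and we restart with half the budget if the cost becomes too high. Note that $\psi_m(Y_A^t)$ is a martingale with values in $(0,1]$, and that $U_{m/2} \leq 2 U_m$.

\begin{lemma} \label{lemma:scheme}
	For every real $m \geq d/2$ and every population $\Pi$ at a generation $s < d$, there is a splitting scheme started from $\Pi$ which makes at most $168 m$ calls and whose final value $M$ satisfies $\E \lvert M - M(\Pi) \rvert \leq 14 \, U_m(\Pi)$.
\end{lemma}

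\begin{proof}
	We may assume that $\Pi$ is not empty. If $m \leq d$, then $\psi_m = 1$. We merge $\Pi$ and run the remaining particle, which takes at most $d \leq 2m$ calls and gives a mean error at most $2 M(\Pi) = 2 U_m(\Pi)$. By induction, it is now enough to treat $m > d$ assuming the result for $m/2$. We drop the index $m$ from $\kappa$, $\bar \kappa$, $K$ and $\psi$, and we set $U = U_m(\Pi)$ and $\rho = m \bar \kappa / U$.

	\medskip \noindent \emph{The scheme.} Particles are active or retired, and initially all are active. At generation $t = s, \ldots, d-1$:
	\begin{enumerate}
		\item retire the active particles with $K(x) > 1$;
		\item let $c_t$ be the sum of $a \rho(x)$ over active particles; if $c_s + \cdots + c_t > 80 m$, set $\tau = t$, hand the active particles over to the scheme for $m/2$, and leave the loop;
		\item otherwise, resample the active particles with Lemma~\ref{lemma:cube};
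		\item let every active particle make a call, and then retire it if its step is large.
	\end{enumerate}
	If no handover occurs, set $\tau = d$. In parallel, at every generation up to $d-1$, the retired particles are merged into one retired particle, which makes a call. The total number of calls is at most $(80 m + 3d) + d + 84 m \leq 168 m$.

	\medskip \noindent \emph{First moments.} Let $k$ index the calls made in step 4, with $(x_k, a_k)$ the calling particle and $Z_k$ the answer. Since $a_k \leq 1/\rho(x_k)$,
	\begin{equation} \label{eq:ak}
		a_k \leq U \ \text{ and } \ a_k m \kappa(x_k) \leq U.
	\end{equation}
	After step 1, active particles have $K \leq 1$. So~\eqref{eq:trunc} and~\eqref{eq:many} give
	\begin{equation} \label{eq:first}
		\E \sum_k a_k \bar \kappa(x_k) \leq U \ \text{ and } \ \E \sum_t c_t \leq m, \ \text{ whence } \ \P(\tau < d) \leq \frac{1}{80}.
	\end{equation}
	Let $D$ be the sum of the values of the retired particles at the time of their retirement. By~\eqref{eq:theta} and~\eqref{eq:first}, step 4 contributes at most $U$ to $\E[D]$. A particle retired in step 1 is at the first generation $t \geq s$ where its line has $K > 1$. By~\eqref{eq:many}, step 1 thus contributes at most $\sum_\Pi a \P(K(Y_A) > 1 \mid Y_A^s = x) \leq U$. Hence $\E[D] \leq 2U$.

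	\medskip \noindent \emph{Decomposition of the error.} Let $\Pi'$ be the active population at the handover, or at the end if $\tau = d$. Let $M'$ be the final value of its descendants, and $D'$ the final value of the retired particles. As step 3 preserves the total value,
	\begin{equation} \label{eq:decomp}
		M - M(\Pi) = \sum_k a_k \Delta(x_k, Z_k) + (D' - D) + (M' - M(\Pi')).
	\end{equation}
	Split each $\Delta$ into its small and large parts and center both. By~\eqref{eq:step}, \eqref{eq:ak} and~\eqref{eq:first}, the first term of~\eqref{eq:decomp} has mean modulus at most
	\[ \Big( \E \sum_k a_k^2 m \kappa(x_k)^2 \Big)^{1/2} + 2 \, \E \sum_k a_k \kappa(x_k) \leq 3U. \]
	Since $D' \geq 0$ and $\E[D'] = \E[D]$, the second term has mean modulus at most $4U$. The third term vanishes if $\tau = d$, and by induction its mean modulus is at most $28 \, \E[U_m(\Pi') ; \tau < d]$. We show below that
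	\begin{equation} \label{eq:L2}
		\E[U_m(\Pi')^2] \leq 5 U^2.
	\end{equation}
	The third term then contributes at most $28 \sqrt{5/80} \, U = 7U$, and the total is $14 U$.

	\medskip \noindent \emph{Proof of~\eqref{eq:L2}.} The sum of $a \psi(x)$ over active particles does not increase in step 1 and is unchanged in step 3. Call $k$ changes it by $a_k V(x_k, Z_k)$, where
	\[ V(x,z) = R(x,z) \psi(xz) \Indicator{\text{small}} - \psi(x) \]
	satisfies $\E_x[V] \leq 0$. Hence
	\[ 0 \leq U_m(\Pi') \leq U + \sum_k a_k \big( V(x_k, Z_k) - \E_{x_k}[V] \big), \]
	and the last sum is a martingale. Distinguishing the cases $R \geq 1$ and $R < 1$, we see that
	\[ \lvert R \psi(xz) - \psi(x) \rvert \leq (R \wedge 1) \lvert \psi(xz) - \psi(x) \rvert + \lvert \Delta \rvert. \]
	With $v(x) = \E_x[R (\psi(xZ) - \psi(x))^2]$, this and~\eqref{eq:step} give $\E_x[V^2] \leq 2 v(x) + 2 m \kappa(x)^2 + 1/m$. By~\eqref{eq:ak}, the martingale therefore has variance at most
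	\[ 2U \, \E \sum_k a_k \big( v(x_k) + \bar \kappa(x_k) \big). \]
	Finally, $v(Y_A^t)$ is the conditional variance of an increment of the martingale $\psi(Y_A^t)$, so that $\E[\sum_{t \geq s} v(Y_A^t) \mid Y_A^s = x] \leq \E[\psi(Y_A)^2 \mid Y_A^s = x] \leq \psi(x)$. By~\eqref{eq:many}, $\E \sum_k a_k v(x_k) \leq U$. The variance is thus at most $4U^2$, which proves~\eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(b)]
	If $n < 84 d$, a single path has mean error at most $2 \leq 168 d/n$. Otherwise, apply Lemma~\ref{lemma:scheme} with $m = n/168$ to the initial particle. The mean error is at most $14 \theta_m \leq 14 \times 168 \, \theta_n$, and we conclude with~\eqref{eq:theta}.
\end{proof}

\subsection{From the optimal error to consistency}

\begin{proof}[Proof of Theorem~\ref{thm:NSC}]
	Condition (i) means that $\Theta_n \to 0$, or equivalently that $\theta_n \to 0$. So it implies (ii) by Theorem~\ref{thm:error}(b), and (ii) clearly implies (iii).

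	Assume (iii) or (iv). In both cases, for $\delta > 0$, the event
	\[ B = \{T > n\} \cup \{T \leq n, \ \lvert \hat p / p - 1 \rvert > \delta\} \]
	satisfies $\P(B) \to 0$. By Lemma~\ref{lemma:tilt}, the real parameter $\omega = -\eta$ defines a neighbor $g'$ with
	\[ p'/p = \E[Q(Y_A)] \leq 1 - \eta (\theta_n / 4 - d/n). \]
	The event $B$ depends only on the seed and on the first $T \wedge n$ calls, whose likelihood ratio has second moment at most $(1 + 1/n)^n \leq e$. Hence $\P'(B) \leq \sqrt{e \P(B)} \to 0$, and $\hat p / p \Rightarrow 1$ under $\P'$ as well. In case (iii), nonnegativity gives $\liminf p'/p = \liminf \E'[\hat p]/p \geq 1$. In case (iv), we get $p'/p \to 1$. In both cases $\theta_n \to 0$, which is (i).

	Assume finally (i) and $n \gg d^2$, and let us prove (iv). Let $\tilde \kappa = \kappa_n + n^{-1/2}$ and $\tilde \theta = \theta_n + d / \sqrt n$, so that $\tilde \theta \to 0$. We use the following scheme, in which values are computed with the function $h$ of the nominal simulator $g$. Before the calls of each generation, a particle $(x,a)$ is discarded if $K_n(x) > 1$. Otherwise it is replaced, independently of the others, by a Poisson number of copies with mean $a n \tilde \kappa(x)$, each with value $1/(n \tilde \kappa(x))$.

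	Run this scheme with any neighbor $g'$. Prefixes have density at most twice larger under $g'$ than under $g$, so~\eqref{eq:many} holds as an inequality with a factor $2$. Summing over the non-discarded particles of generations $0, \ldots, d-1$ before resampling, we obtain from~\eqref{eq:trunc}
	\begin{equation} \label{eq:robust}
		\E' \sum a \tilde \kappa(x) \leq 2 \tilde \theta, \ \text{ and so } \ \E'[T] \leq 2 n \tilde \theta.
	\end{equation}
	Let $\hat p_G$ be the contribution to $\hat p$ of the paths in $G$. It has mean $p'_G = \E'[F(X) ; X \in G]$. By~\eqref{eq:good}, both $p' - p'_G$ and $\E'[\hat p - \hat p_G]$ belong to $[0, 4 p \tilde \theta]$.

	For $x \in E^t$ let $\chi(x) = \E'[F(X) \Indicator{X \in G} \mid X^t = x] / h(x)$, with $0/0 = 0$. Then $\chi \leq 4$, and $\chi$ vanishes after a large step and on discarded particles. Under $\P'$, the sum of $a \chi(x)$ over the current generation is a martingale which goes from $p'_G / p$ to $\hat p_G / p$. The offspring of $(x,a)$ contributes to it a compound Poisson variable, with variance
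	\[ \frac{a}{n \tilde \kappa(x)} \E_x[q R^2 \chi(xZ)^2] \leq \frac{32 a}{n \tilde \kappa(x)} \E_x[R^2 ; \text{small}] \leq \frac{64 a (1 + n \kappa_n(x)^2)}{n \tilde \kappa(x)} \leq 64 a \tilde \kappa(x). \]
	By~\eqref{eq:robust}, $\hat p_G / p$ has variance at most $128 \tilde \theta$. Thus $\E' \lvert \hat p - p' \rvert / p \leq 8 \tilde \theta + (128 \tilde \theta)^{1/2}$, while $p' \geq p/2$. Aborting the scheme when it asks for more than $n$ calls changes its output with probability at most $2 \tilde \theta$. This proves (iv).
\end{proof}

\subsection{Comparison to importance sampling}

Let $R_{\max} = \max_t R_t$, and recall that $\ell_A(Y_A) = \prod_t R_t$.

\begin{corollary} \label{cor:max}
	If $d^2 R_{\max} / n \Rightarrow 0$, then $n$ is feasible. If $n$ is feasible, then
	\[ R_{\max} / n \Rightarrow 0 \ \text{ and } \ (\log_+ \ell_A(Y_A))^2 / n \Rightarrow 0. \]
	Moreover, there is a universal $c > 0$ such that, if $g = f$ and $n \geq d$, every unbiased algorithm with $T \leq n$ satisfies
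	\[ \E \left \lvert \frac{\hat p}{p} - 1 \right \rvert \geq c \left( 1 \wedge \frac{\log(1/p)}{\sqrt n} \right) - \frac{d}{n}. \]
\end{corollary}

For $d = 1$ we recover the condition in~\eqref{eq:BFMS}. For $g = f$, the cost $\log^2(1/p)$, familiar from idealized analyses of splitting, is a lower bound for every model and every algorithm covered by Theorem~\ref{thm:NSC}. The factor $d^2$ cannot be improved: if $g = f$ and $A$ is the event that $d$ fair coins all show heads, then $R_{\max} = 2$ and $\log(1/p) = d \log 2$.

\begin{proof}
	For $B \geq 1$ we have $\E_x[\Delta^2 ; R \leq B] \leq 2B$, and so $\kappa_n(x) \leq \E_x[R ; R > B] + \sqrt{2B/n}$. The first term is the conditional probability that the next ratio along $Y_A$ exceeds $B$. Its sum up to the first exceedance has mean $\P(R_{\max} > B)$, so that
	\[ \theta_n \leq 2 \P(R_{\max} > B) + d \sqrt{2B/n} + d/n. \]
	If $d^2 R_{\max} / n \Rightarrow 0$, then $n \gg d^2$ because $\P(R_1 \leq 1/2) \leq 1/2$. Taking $B = \delta n / d^2$ and letting $\delta \to 0$ shows that $\theta_n \to 0$.

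	Conversely, for $2/n \leq \delta \leq 1$, the test function $\sqrt \delta \, \Indicator{R > \delta n}$ is admissible by Markov's inequality. It gives $\E_x[R ; R > \delta n] \leq 2 \kappa_n(x) / \sqrt \delta$, and so $\P(R_{\max} > \delta n) \leq (1 + 2/\sqrt \delta) \theta_n$ by~\eqref{eq:trunc}. Next, $R \log_+ R \leq \sqrt R \, \lvert \Delta \rvert$, so that $\E_x[R \log_+ R ; \text{small}] \leq \sqrt n \, \kappa_n(x)$ by~\eqref{eq:step} and the Cauchy--Schwarz inequality. With~\eqref{eq:trunc}, this gives
	\[ \E[\log_+ \ell_A(Y_A) ; Y_A \in G] \leq \sqrt n \, \theta_n. \]
	Together with~\eqref{eq:good}, these bounds prove the necessary conditions. If $g = f$, then $\ell_A(Y_A) = 1/p$ and we get $(1 - 2 \theta_n) \log(1/p) \leq \sqrt n \, \theta_n$. Hence $4 \theta_n \geq 1 \wedge (\log(1/p) / \sqrt n)$, and we conclude with~\eqref{eq:lower}.
\end{proof}

\section{Explicit thresholds in the Gaussian setting} \label{sec:Gaussian}

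In this section $f$ is the standard Gaussian density on $\R^d$ and $A = \{x : x^\top u \geq \alpha\}$, with $\lVert u \rVert = 1$ and $\alpha \to \infty$. Thus $\log(1/p) \sim \alpha^2/2$.

\subsection{Hyperplane case without change of measure: a phase transition} \label{sub:diagonal}

\begin{theorem} \label{thm:diagonal}
	Let $g = f$, $u = d^{-1/2}(1, \ldots, 1)$ and $\alpha, d \to \infty$.
	\begin{enumerate}
		\item[(a)] If $\alpha^2/d$ is bounded, then $n$ is feasible if and only if $n \gg d \log(1/p)$.
		\item[(b)] Assume that $\log(1/p) \sim \gamma d \log d$ with $\gamma \in (0,\infty)$, and that $n = d^{s + o(1)}$. Then $n$ is feasible if $s > s(\gamma)$ and is not feasible if $s < s(\gamma)$, where
		\[ s(\gamma) = 2 + 2\gamma \ \text{ for } \gamma \leq 1, \qquad s(\gamma) = (1 + \sqrt \gamma)^2 \ \text{ for } \gamma \geq 1. \]
	\end{enumerate}
\end{theorem}

\begin{proof}
	Let $\beta = \alpha / \sqrt d$. The coordinates of $Y_A$ can be written as
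	\begin{equation} \label{eq:rep}
		Y_{A,t} = N_t - \bar N + J / \sqrt d \geq N_t - \bar N + \beta,
	\end{equation}
	where the $N_t$ are i.i.d.\ standard Gaussian with average $\bar N$, and $J$ is an independent standard Gaussian variable conditioned to exceed $\alpha$. By Lemma~\ref{lemma:step}, we have to decide whether $\Sigma = \sum_t \kappa_n(Y_A^t)$ vanishes in probability.

	\medskip \noindent \emph{Upper bounds.} Let $x = Y_A^{d-k}$ and $B_k = \sum_{t > d-k} (N_t - \bar N)$, which is centered Gaussian with variance at most $k$. By~\eqref{eq:rep}, $h(x) = \bar \Phi(z)$ for some $z \leq \beta \sqrt k + B_k / \sqrt k$. Since $\bar \Phi(z) \geq e^{-(z_+ + 2)^2/2}$,
	\[ h(x)^{-1/k} \leq e^{(\beta + \delta_k)^2/2} \ \text{ with } \ \delta_k = \lvert B_k \rvert / k + 2 / \sqrt k. \]
	Here $\E \sum_k \delta_k \leq 6 \sqrt d$, and $\max_k \delta_k$ is tight because $\E \sum_k (B_k/k)^4 \leq 3 \sum_k k^{-2}$.

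	For $0 < \varrho \leq 1$ let $P_\varrho H(y) = \E[H(\varrho y + \sqrt{1 - \varrho^2} N_1)]$. Nelson's inequality~\cite{Nelson} states that $\lVert P_\varrho H \rVert_r \leq \lVert H \rVert_{1 + \varrho^2 (r-1)}$ for $r > 1$, with norms taken under the standard Gaussian law. We have $h(xy) = P_\varrho H(y)$ for $\varrho = k^{-1/2}$ and $H$ the indicator function of $[z, \infty)$, and so
	\begin{equation} \label{eq:hyper}
		\lVert R(x, \cdot) \rVert_r \leq h(x)^{-(r-1)/k} \leq e^{(r-1)(\beta + \delta_k)^2/2}.
	\end{equation}
	With $r = 2$ this gives $\sqrt n \, \kappa_n(x) \leq \sigma(x) \leq (\beta + \delta_k) e^{(\beta + \delta_k)^2/2}$. In case (a), we get $\Sigma = O_\P(\alpha \sqrt{d/n})$, so $n \gg d \alpha^2$ is feasible.

	In case (b), $\beta^2/2 \sim \gamma \log d$. For $r \in (1,2]$, H\"older's inequality gives $\kappa_n(x) \leq 2 \lVert R(x,\cdot) \rVert_r \, n^{-(r-1)/r}$. By~\eqref{eq:hyper}, $\Sigma \Rightarrow 0$ as soon as $s > r/(r-1) + r \gamma$. This bound equals $s(\gamma)$ for $r = 2 \wedge (1 + \gamma^{-1/2})$.

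	\medskip \noindent \emph{Lower bounds.} For a threshold $y$, let $\pi_t = \P(Y_{A,t} > y \mid Y_A^{t-1})$ and let $\Gamma$ be the number of $t$ such that $Y_{A,t} > y$. Using a multiple of $\Indicator{Z > y}$ as test function, we get
	\begin{equation} \label{eq:test}
		\Sigma \geq \left( 1 \wedge (n \bar \Phi(y))^{-1/2} \right) \Big( \sum_t \pi_t - d \bar \Phi(y) \Big).
	\end{equation}
	In case (a), take $y = 0$. The martingale $\Gamma - \sum_t \pi_t$ has variance at most $d$. With probability tending to $1$ we have $\bar N \leq \beta/2$, and then $\Gamma \geq \#\{t : N_t > -\beta/2\}$. So the last factor in~\eqref{eq:test} is at least $d (\bar \Phi(-\beta/2) - 1/2) - O_\P(\sqrt d)$, which is of order $\alpha \sqrt d$. Thus $\Sigma \Rightarrow 0$ forces $n \gg d \alpha^2$.

	In case (b), take $y = \beta - 1 + v \sqrt{2 \log d}$ with $v \in (0,1)$. When $\bar N \leq 1$, we have $\Gamma \geq \#\{t : N_t > v \sqrt{2 \log d}\}$, a binomial variable with mean $\nu = d^{1 - v^2 + o(1)}$. So $\P(\Gamma \geq \nu/2) \to 1$. The number of $t$ with $Y_{A,t} > y$ and $\pi_1 + \cdots + \pi_t \leq \nu / \log d$ has mean at most $\nu / \log d$. By Markov's inequality, it follows that $\sum_t \pi_t > \nu / \log d$ with probability tending to $1$. As $\bar \Phi(y) = d^{-(\sqrt \gamma + v)^2 + o(1)}$, the term $d \bar \Phi(y)$ in~\eqref{eq:test} is negligible, and $\Sigma \Rightarrow \infty$ whenever
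	\[ s < (\sqrt \gamma + v)^2 + 2(1 - v^2). \]
	The supremum of the right-hand side over $v \in (0,1)$ is $s(\gamma)$.
\end{proof}

The transition at $\gamma = 1$ is not seen by the variance. Indeed, the Cauchy--Schwarz inequality gives $\sigma(Y_A^{t-1}) \geq (\pi_t - \bar \Phi(y)) / \bar \Phi(y)^{1/2}$. For $y = 2\beta$, we have $\E[\pi_t] \geq d^{-\gamma + o(1)}$ by~\eqref{eq:rep}, and so $\E \sum_t \sigma(Y_A^t) \geq d^{1 + \gamma + o(1)}$. The bound~\eqref{eq:variance} thus vanishes only if $s \geq 2 + 2\gamma$, which exceeds $s(\gamma)$ by $(\sqrt \gamma - 1)^2$ when $\gamma > 1$.

\subsection{Hyperplane case with the optimal Gaussian density: speed of convergence}

Let now $u$ and the dimension be arbitrary, and let $g_A$ be the Gaussian density with the same mean and covariance as $Y_A$. Let $\hat p$ be the importance sampling estimator with $n$ samples from $g_A$, and $\hat p^{\text{MC}}$ the Monte Carlo estimator with $n$ samples from $f$. It is proved in~\cite{BFMS} that $\hat p$ is consistent whenever $n \to \infty$, and it is conjectured there that $\hat p^{\text{MC}}$ may nevertheless converge faster when $np \to \infty$. The next result confirms this and locates the crossover.

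\begin{theorem} \label{thm:speed}
	If $\alpha, n \to \infty$, there is a deterministic sequence $\zeta$ such that
	\[ \zeta \left( \frac{\hat p}{p} - 1 \right) \Rightarrow -1 \ \text{ and } \ \log \zeta \sim \sqrt{2 \log n} + \frac{\log n}{\alpha^2}. \]
	If moreover $np \to \infty$, then $\lvert \hat p^{\text{MC}} - p \rvert / \lvert \hat p - p \rvert$ converges in probability to $0$ if $\liminf \log(np)/\alpha > 2$, and to $\infty$ if $\limsup \log(np)/\alpha < 2$.
\end{theorem}

In particular, $\hat p$ underestimates $p$ with probability tending to $1$, and its relative error is $n^{-o(1)}$. By Theorem~\ref{thm:error}(a), applied with the whole vector as a single coordinate, every unbiased algorithm using $n$ samples from $g_A$ has mean relative error at least of order $1/\zeta$.

\begin{proof}
	Let $\mu$ and $\lambda$ be the mean and variance of $Y_A^\top u$. As computed in~\cite[Section~3.2]{BFMS}, $\mu = \varphi(\alpha)/p = \alpha + \alpha^{-1} + O(\alpha^{-3})$ and $\lambda \sim \alpha^{-2}$. For $X \sim g_A$, the variable $W = (X^\top u - \mu)/\sqrt \lambda$ is standard Gaussian and $\ell_A(X) = \pi(W)/\varphi(W)$, where
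	\[ \pi(w) = \pi(0) \, e^{-\mu \sqrt \lambda w - \lambda w^2/2} \, \Indicator{w \geq w_0} \]
	is a density, with $\mu \sqrt \lambda \to 1$, $w_0 \to -1$ and $\pi(0) \to 1/e$.

	Let $\delta = \lambda + (\log n)^{-1/2}$ and define $y$ by $n \bar \Phi(y) = \delta$, so that $y \sim \sqrt{2 \log n}$. Define $\zeta$ by
	\[ \frac{1}{\zeta} = \int_y^\infty \pi(w) \, \mathrm{d} w \sim \frac{\pi(y)}{1 + \lambda y}. \]
	Then $\log \zeta \sim y + \lambda y^2/2$, as announced. With probability at least $1 - \delta$, no sample has $W > y$, and then $\hat p / p$ coincides with the empirical mean of $\ell_A(X) \Indicator{W \leq y}$. This empirical mean has expectation $1 - 1/\zeta$ and variance at most $n^{-1} \int_{w_0}^y \pi^2/\varphi$.

	Eventually, $\log(\pi^2/\varphi)$ is convex on $[0,y]$ and increases by at least $y^2/4$ over this interval. Bounding it by its chord gives $\int_0^y \pi^2/\varphi \leq 4 \pi(y)^2 / (y \varphi(y))$. This bound tends to infinity, while the integral over $[w_0, 0]$ is bounded. Since $n \varphi(y) \sim y \delta$, the variance multiplied by $\zeta^2$ is
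	\[ O \left( \frac{(1 + \lambda y)^2}{y^2 \delta} \right) = O(\delta). \]
	Chebyshev's inequality gives the first claim.

	Assume now that $\Lambda = \log(np) \to \infty$. Then $e^{\Lambda/2} (\hat p^{\text{MC}}/p - 1)$ is asymptotically standard Gaussian. Moreover $2 \log n \sim \alpha^2 + 2 \Lambda$ and $\alpha \leq \sqrt{\alpha^2 + 2\Lambda} \leq \alpha + \Lambda/\alpha$, so that $\log \zeta = (1 + o(1)) \alpha + o(\Lambda)$. Comparing $\log \zeta$ with $\Lambda/2$ gives the second claim.
\end{proof}

\section{Opening discussion: how much must be known about the simulator?}

Our results leave two questions open. The first concerns tuning. Theorem~\ref{thm:error}(b) uses the exact importance function, and the proof of (iv) pays an extra term $d/\sqrt n$ for knowing the simulator only within a factor $2$. We have not characterized (iv) when $n \gg d$ but $n = O(d^2)$, and we have not addressed the cost of learning $h$ from less information. The lower bounds do apply to unbiased algorithms that learn $h$ along the way.

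The second concerns structure. A neighbor of $g$ may depend on the whole past, so unbiasedness in our sense excludes estimators whose validity rests on a known symmetry, for instance those that reuse one sample at several prefixes because the coordinates are known to be independent. Such estimators are not subject to Theorem~\ref{thm:error}(a). It would be interesting to know what replaces $\Theta_n$ when the neighbors are restricted to time-homogeneous Markov chains or to product measures.

\end{document}
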